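# The price of perceptron learning in weighted voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical perceptron is studied as a way to tune the weights of $n$ independent symmetric binary channels from a test sequence of independent equiprobable symbols. The worst-case ratio of its long-run average error probability to that of optimal weighted voting is shown to be asymptotically $2n/\log_2 n$. The lower bound holds for every initial weight vector. It requires almost faultless channels: if no reliability exceeds $M<1$, the ratio is bounded by a constant depending only on $M$.

## 1. Introduction

The best way to combine independent voters of known reliability has long been understood: each vote is weighted by the log-odds of its being correct [1]. Estimates for the error of this optimal, or Bayes, rule were given by Zuev and Ivanov [2], and later by Berend and Kontorovich [3]. When the reliabilities are unknown, the weights must be learned, and the classical method is Rosenblatt's perceptron [4]. On noisy data it keeps correcting its weights indefinitely, so one must ask how much reliability these corrections cost.

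Zuev and Ivanov examined this by simulation [2, Section 6]. In systems of five and nine independent channels, the error probability of the classical perceptron fluctuated between the Bayes level and three or four times that level. They proposed an "accelerated perceptron", which avoids the fluctuations but converges to a rule that need not be optimal. Their experiment leaves open whether the classical perceptron always stays, on average, within a constant factor of the Bayes level.

The known upper bounds descend from Novikoff's theorem [5]. They estimate the number of mistakes by the hinge risk of an arbitrary weight vector [6–8]. Combined with Theorem 8 of [2], they give a factor $O(\sqrt n\,M/(1-M))$, where $M$ is the largest reliability. The closest lower bounds are those of Long and Servedio [9] and of Ben-David, Loker, Srebro and Sridharan [10]. They show that minimizing a convex loss can be far worse than using the best linear rule, because a few distant errors can outweigh many correct points near the boundary. Their distributions are chosen freely and do not arise from independent channels. They also concern the minimizer of a loss, whereas the perceptron's weights follow a random process.

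Here we answer the question within the model of [2]. The worst-case factor is $(2+o(1))\,n/\log_2 n$. Thus no universal constant exists, although the channels are independent and the Bayes rule is itself a weighted vote. For reliabilities at most $M<1$, the factor is bounded independently of $n$. For the largest reliability used in the simulations of [2], it is less than 7.

Our example borrows the mechanism of distant errors from [9,10]. The new steps are to realize this mechanism with independent channels and to prove that the perceptron cannot escape it.

Section 2 describes the model, and Section 3 gives the upper estimates. In Section 4 we construct the extremal system, and in Section 5 we analyze learning in it.

## 2. Multichannel system and the classical perceptron

A symbol $z$, uniform on $\{-1,1\}$, is sent through $n$ channels. Channel $i$ outputs $y_i=zx_i$. The variables $x_i\in\{-1,1\}$ are independent of one another and of $z$, and
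$$\Pr\{x_i=1\}=p_i,\qquad \tfrac12\le p_i<1 .$$
We call this a *system*. Put $w_i=\frac12\ln\frac{p_i}{1-p_i}$ and $Z=\prod_i 2\cosh w_i$. Then $\Pr\{\mathbf x\}=e^{(\mathbf w,\mathbf x)}/Z$. The optimal rule is $\operatorname{sign}(\mathbf w,\mathbf y)$, and its error probability is
$$P_{\rm opt}=\frac1{2Z}\sum_{\mathbf x\in\{-1,1\}^n}e^{-|(\mathbf w,\mathbf x)|}. \tag{1}$$

The perceptron starts from any fixed $\mathbf a_1\in\mathbb R^n$ and receives independent copies $(z_t,\mathbf y_t)$ of $(z,\mathbf y)$. Let $I_t$ be the indicator of the mistake $\operatorname{sign}(\mathbf a_t,\mathbf y_t)\ne z_t$, where $\operatorname{sign}0=1$. The correction rule is
$$\mathbf a_{t+1}=\mathbf a_t+I_t\mathbf x_t,\qquad \mathbf x_t=z_t\mathbf y_t .$$
A mistake occurs when $(\mathbf a_t,\mathbf x_t)<0$ and does not occur when $(\mathbf a_t,\mathbf x_t)>0$. Writing $r_+=\max(r,0)$, we therefore have
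$$|\mathbf a_{t+1}|^2-|\mathbf a_t|^2=nI_t-2\bigl(-(\mathbf a_t,\mathbf x_t)\bigr)_+ . \tag{2}$$

We measure the quality of learning by
$$P_T=\frac1T\sum_{t=1}^T EI_t,\qquad \underline P=\liminf_{T\to\infty}P_T,\qquad \overline P=\limsup_{T\to\infty}P_T .$$
We also use the minimal hinge risk
$$H=\inf_{\mathbf u}E\bigl(1-(\mathbf u,\mathbf x)\bigr)_+ .$$

Inverting a channel together with its weight leaves the sequence of mistakes unchanged. In constructing examples we may therefore allow negative $w_i$ and invert those channels afterwards.

The following lemma is the limiting form of the known mistake bound [6–8].

**Lemma 1.** *For every $\mathbf u$ we have $\frac1T\sum_{t\le T}I_t(\mathbf u,\mathbf x_t)=O(T^{-1/2})$, uniformly over all test sequences. Consequently $\overline P\le H$.*

**Proof.** The sum equals $(\mathbf u,\mathbf a_{T+1}-\mathbf a_1)$, and (2) gives $|\mathbf a_{T+1}|^2\le|\mathbf a_1|^2+nT$. For the second assertion, average the inequality $I_t\le I_t(\mathbf u,\mathbf x_t)+(1-(\mathbf u,\mathbf x_t))_+$. □

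## 3. Upper estimates for the error probability

Let $s=|(\mathbf w,\mathbf x)|$, and let $Q$ be the probability distribution on the cube proportional to $e^{-s}$. Take $\mathbf u=\mathbf w/\ell$ with $\ell>0$. Pairing $\mathbf x$ with $-\mathbf x$ and using (1), we obtain
$$\frac{H}{P_{\rm opt}}\le E_Q\Bigl[1+\frac s\ell+e^{2s}\Bigl(1-\frac s\ell\Bigr)_+\Bigr]\le 1+\frac{2E_Qs+e^{2\ell-1}}{2\ell}. \tag{3}$$
The last step uses $ve^{-v}\le e^{-1}$ with $v=2(\ell-s)$. If $s\ge\ell$ on the whole cube, the term $e^{2\ell-1}$ may be omitted.

**Theorem 1.** *For every system, every $\mathbf a_1$ and every $\ell>0$,*
$$\overline P\le H\le\Bigl(2+\frac{2n\ln2+e^{2\ell-1}}{2\ell}\Bigr)P_{\rm opt}.$$
*In particular, $\overline P\le H\le(2+o(1))\dfrac{n}{\log_2n}\,P_{\rm opt}$ as $n\to\infty$, uniformly over all systems.*

**Proof.** Let $s_{\min}$ be the minimum of $s$ on the cube. Then $Q(\mathbf x)\le e^{-(s-s_{\min})}$. Hence $E_Qs-s_{\min}$ is at most the entropy of $Q$, which is at most $n\ln2$.

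If $s_{\min}\le\ell$, the estimate follows from (3). Otherwise apply (3) with $s_{\min}$ in place of $\ell$, omitting the exponential term. This gives $H/P_{\rm opt}\le2+n\ln2/s_{\min}$, which is stronger than required.

For the last assertion take $2\ell=\ln n-\ln\ln n$. □

For reliabilities bounded away from 1, the dependence on $n$ disappears.

**Theorem 2.** *Suppose that $p_i\le M<1$ for all $i$, and let $\lambda=7+\ln\frac M{1-M}$. Then, for every $n$ and every $\mathbf a_1$,*
$$\overline P\le H\le\Bigl(1+\frac{2\lambda}{1+\ln\lambda}\Bigr)P_{\rm opt}.$$

**Proof.** Let $W=\max_iw_i$, and let $K$ be the number of vertices with $s\le W+1$. We first show, by the usual reflection argument, that
$$\operatorname{card}\{\mathbf x: r\le(\mathbf w,\mathbf x)<r+1\}\le K\qquad\text{for } r\ge W. \tag{4}$$
This is clear for $r=W$. For $r>W$, put $h=(r-W)/2$. Given $\mathbf x$ in the set, let $m$ be the first index with $w_1x_1+\dots+w_mx_m\ge h$. This partial sum is at most $h+W$, so changing the signs of $x_1,\dots,x_m$ moves $(\mathbf w,\mathbf x)$ into $[-W,W+1)$. The map is injective, because $m$ is the first index at which the new partial sum is at most $-h$. This proves (4), and also shows that $K\ge1$.

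The normalizing sum of $Q$ is at least $Ke^{-W-1}$. By (4) and symmetry, for $v\ge0$,
$$Q\{s\ge W+v\}\le\frac{2K\sum_{j\ge0}e^{-W-v-j}}{Ke^{-W-1}}\le9e^{-v}.$$
Thus $E_Qs\le W+\ln9+1\le\lambda/2$. Now take $2\ell=1+\ln\lambda$ in (3). □

For $M=0.924$, the largest reliability in the simulations of [2], the factor in Theorem 2 is less than 7.

The accelerated perceptron has no such guarantee. Let $m$ be odd, and take $m$ channels of reliability $0.9$ and $m$ of reliability $0.6$. By Theorem 12 of [2], its limiting rule gives the two groups weights in the ratio $4:1$. Put $\varphi_p(h)=pe^{-h}+(1-p)e^h$. By Cramér's theorem, the error of that rule is
$$e^{o(m)}\Bigl(\min_h\varphi_{0.9}(4h)\,\varphi_{0.6}(h)\Bigr)^m .$$
On the other hand, (1) gives $P_{\rm opt}\le(\min\varphi_{0.9}\cdot\min\varphi_{0.6})^m$. The two factors have different minimizers, since $\ln9\ne4\ln1.5$. So the accelerated perceptron loses a factor exponential in $m$, while the classical one loses less than 7.

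## 4. An extremal system

The next theorem shows that Theorem 1 is asymptotically exact.

**Theorem 3.** *For every $\delta\in(0,1)$ and all sufficiently large $n$, there is a system of $n$ channels with $\frac12<p_i<1$ such that, for every initial vector $\mathbf a_1$,*
$$\underline P\ge(2-\delta)\frac n{\log_2n}\,P_{\rm opt}.$$

The proof occupies this section and the next. The first step shows that the errors of a system can be confined, almost entirely, to the solutions of prescribed linear equations. It uses the standard device of combining several integer equations into one.

**Lemma 2.** *Let $A\subset\{-1,1\}^n$ be the solution set of a family of homogeneous linear equations with rational coefficients, in which every variable occurs. Let $L$ be a real linear form. Then there is a vector $\mathbf w$ with nonzero coordinates whose system satisfies:*

1. *$\Pr\{\mathbf x\}=e^{L(\mathbf x)}/Z$ for $\mathbf x\in A$;*
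2. *$ZP_{\rm opt}\le1+\frac12\sum_{\mathbf x\in A}e^{-|L(\mathbf x)|}$;*
3. *$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr\{I_t=1,\ \mathbf x_t\notin A\}\le1/Z$ for every $\mathbf a_1$.*

**Proof.** Take a rational combination of the equations that avoids finitely many proper subspaces, and clear its denominators. This gives an integer vector $\mathbf u$ with nonzero coordinates such that $(\mathbf u,\mathbf x)$ vanishes on the cube exactly at the points of $A$. Define $\mathbf w$ by
$$(\mathbf w,\mathbf x)=L(\mathbf x)+\tau(\mathbf u,\mathbf x).$$
Property 1 holds for every $\tau$. For large $\tau$, all $w_i$ are nonzero and property 2 follows from (1).

Since $\mathbf u$ is an integer vector,
$$I_t\,\mathbf 1\{\mathbf x_t\notin A\}\le I_t(\mathbf u,\mathbf x_t)+(1+\|\mathbf u\|_1)\,\mathbf 1\{(\mathbf u,\mathbf x_t)<0\}.$$
By Lemma 1, the average of the first term on the right tends to zero. Also $Z\Pr\{(\mathbf u,\mathbf x)<0\}\to0$ as $\tau\to\infty$. So property 3 holds for large $\tau$. □

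Our equations will describe a chairman of weight $k$ and a committee of members of weight 1. When the committee is in recess, almost all the remaining channels are free, and the chairman's errors in this mode account for almost all of $P_{\rm opt}$. When the committee is in session, those channels vote in large blocks that carry no information. Rare ties prevent the perceptron from giving these blocks zero weight. To overcome the resulting noise, the perceptron must give the chairman a very large weight, and then each of his errors costs about $k$ corrections.

*Parameters.* From now on $\delta$ is fixed and $n$ is large. The symbols $o$ and $\sim$ refer to $n\to\infty$, with the limit in $T$ always taken first. Choose:

- an integer $d$ with $|d-\sqrt{\ln n}|\le1$ and $n-d$ odd;
- the largest even $b$ with $(2d+2)b\le n-d-5$;
- $N=(n-d-5)/2-db$;
- an integer $k$ with $|k-(2-\delta/2)n/\log_2n|\le1$ and $N+k$ odd.

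Then
$$2db\sim n,\qquad N\sim b\sim\frac n{2d},\qquad k=o(N). \tag{5}$$

*Channels.* Divide the $n$ coordinates of $\mathbf x$ into three groups.

- There are $d+3$ control coordinates: $c_0$, and $c_m$ for $m\in\{S,R,1,\dots,d\}$. Put $\theta_m=(c_0-c_m)/2$ and $\theta=\theta_1+\dots+\theta_d$.
- There are $N+1$ pairs $(g_i,g_i')$, $0\le i\le N$. Put $f_i=(g_i+g_i')/2$. Pair 0 is the chairman and the other pairs form the committee.
- There are $2d$ blocks $B_1,B_1',\dots,B_d,B_d'$ of $b$ coordinates each. For a block with coordinates $v_1,\dots,v_b$, put $\zeta=(v_1+v_2)/2$. Write $\zeta_j$ and $\zeta_j'$ for the values belonging to $B_j$ and $B_j'$.

*Equations.* Let $A$ be the set of vertices satisfying
$$
\begin{aligned}
&\theta_S+\theta_R+\theta=c_0,\\
&g_0-g_0'=2\theta,\qquad g_i-g_i'=2(\theta_R+\theta)\quad(1\le i\le N),\\
&v_1-v_2=2\theta_R,\qquad v_1+\dots+v_b=b\zeta\quad\text{in every block},\\
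&\zeta_j-\zeta_j'=2\theta_j\quad(1\le j\le d).
\end{aligned}\tag{6}
$$
These equations are homogeneous and linear in $\mathbf x$, and every variable occurs in them.

Each $\theta_m$ is $0$ or $c_0$. By the first equation, exactly one of them equals $c_0$. The other equations then give the following complete description of $A$.

**Session** ($\theta_S=c_0$). Every pair is unanimous, so $f_i=\pm1$. The blocks $B_j$ and $B_j'$ are constant, with a common value $\xi_j$. The signs $c_0,f_0,\dots,f_N,\xi_1,\dots,\xi_d$ are arbitrary and determine the vertex.

**Recess** ($\theta_R=c_0$). Here $f_0=\pm1$, while $g_i=-g_i'=c_0$ and $f_i=0$ for $i\ge1$. In every block $v_1=-v_2=c_0$, and the other coordinates are arbitrary with sum zero. For each value of $f_0$, the number of such vertices is
$$\rho=2\binom{b-2}{b/2-1}^{2d}.$$

**Tie $j$** ($\theta_j=c_0$, $1\le j\le d$). Here $g_i=-g_i'=c_0$ and $f_i=0$ for all $i\ge0$. Every block is constant. We have $\zeta_j=-\zeta_j'=c_0$, while $\zeta_i=\zeta_i'=\pm1$ is arbitrary for $i\ne j$. These vertices form a set $A_j=-A_j$ of cardinality $2^d$.

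*The linear form.* For $r\equiv N\pmod 2$, write $C_r=\binom N{(N+r)/2}$, and put $C=C_{k+1}$. Let
$$L(\mathbf x)=\ell\,(kf_0+f_1+\dots+f_N),$$
where $\ell$, together with a number $D$, is defined by
$$D=\rho e^{-\ell k}=4^dCe^{-\ell}. \tag{7}$$
By (5), $\ln\rho\sim n\ln2$ and $\ln(4^dC)=o(n)$. Hence
$$2\ell\sim\frac{2n\ln2}{k}\sim\frac{\ln n}{1-\delta/4}.$$
Also $C\ge\binom N{\lfloor N/3\rfloor}$ grows faster than any power of $n$. So, for large $n$,
$$e^{2\ell}\ge n^{1+\delta/4},\qquad D\ge4^d. \tag{8}$$

The required system is the one that Lemma 2 supplies for this $A$ and $L$.

**Lemma 3.** *In this system, $P_{\rm opt}\le(1+o(1))D/Z$.*

**Proof.** We estimate $\frac12\sum_Ae^{-|L|}$ in each mode. The recess has $2\rho$ vertices with $|L|=\ell k$ and contributes $D$. The ties contribute $d2^{d-1}$, which is $o(D)$ by (8).

By symmetry, the session contributes
$$2^{d+1}\sum_rC_re^{-\ell|r-k|},$$
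where $r-k$ is odd. For $r\ge k+1$ we have $C_r\le C$. For $r\le k+1\le N/3$ we have
$$\frac{C_{r-2}}{C_r}=\frac{N+r}{N-r+2}\le2 .$$
Therefore
$$\sum_rC_re^{-\ell|r-k|}\le C\sum_{j\ge0}e^{-\ell(2j+1)}+C\sum_{j\ge1}2^je^{-\ell(2j-1)}\le4Ce^{-\ell}.$$
So the session contributes at most $2^{3-d}D=o(D)$. Property 2 of Lemma 2 completes the proof. □

## 5. Learning in the extremal system

For a weight vector $\mathbf a$, let $\alpha_i$ be the sum of the two weights of pair $i$. Put
$$\bar\alpha=\frac1N\sum_{i=1}^N\alpha_i,\qquad V_j=\frac1{2b}\sum_{i\in B_j\cup B_j'}a_i .$$
Let $\beta(v)=1-2\operatorname{dist}(v,2\mathbb Z)$. This function satisfies
$$|\beta(v)|\le1,\qquad\beta(v\pm1)=-\beta(v),\qquad2|v|\ge1-\beta(v). \tag{9}$$
Write $G(\mathbf a)=\sum_{j=1}^d\beta(V_j)$. The next lemma shows that $G$ is small on average. By (9), this keeps the block weights away from zero.

**Lemma 4.** *For every $\mathbf a_1$,*
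$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}EG(\mathbf a_t)\le\sqrt{2d}.$$

**Proof.** A correction by $\mathbf x\in A$ adds $(\zeta_j+\zeta_j')/2$ to $V_j$. In session, every $V_j$ changes by $\pm1$. In recess, none changes. In tie $m$, every $V_j$ except $V_m$ changes by $\pm1$.

Fix $i\ne j$, and let $F_t$ be the value of $\beta(V_i)\beta(V_j)$ at $\mathbf a_t$. By (9), corrections in $A_i\cup A_j$ change the sign of $F_t$. All other corrections in $A$ leave it unchanged.

The set $A_m$ is symmetric, and $L=0$ on it. So for $\mathbf y\in A_m$, each of the pairs $(z,\mathbf y)=(\pm1,\mathbf y)$ has probability $1/(2Z)$. Exactly one of the two causes a mistake, whatever the current weights are. Thus, given the past, a correction in $A_m$ has probability exactly $2^{d-1}/Z$. It follows that
$$E(F_{t+1}-F_t)=-\frac{2^{d+1}}Z\,EF_t+r_t,\qquad|r_t|\le2\Pr\{I_t=1,\ \mathbf x_t\notin A\}.$$
Sum over $t$ and use property 3 of Lemma 2. Since $|F_t|\le1$, we get
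$$\limsup_{T\to\infty}\Bigl|\frac1T\sum_{t\le T}EF_t\Bigr|\le2^{-d}.$$
Hence the upper limit of the time average of $EG(\mathbf a_t)^2$ is at most $d+d^22^{-d}\le2d$. The Cauchy–Schwarz inequality gives the result. □

We also need an elementary fact about sampling, proved by the standard fourth moment method [11].

**Lemma 5.** *Let $X$ be the sum of $m$ numbers drawn uniformly without replacement from $q_1,\dots,q_N$, where $N/3\le m\le2N/3$. Then $\Pr\{X\le EX\}\ge1/216$.*

**Proof.** We may assume that $\sum q_i=0$ and $\mu=\frac1N\sum q_i^2>0$. Then
$$EX^2=m\mu\,\frac{N-m}{N-1}\ge\frac{m\mu}3 .$$
By Hoeffding's theorem [12, Theorem 4], the expectation of a continuous convex function of $X$ does not decrease when the sampling is done with replacement. Since $\frac1N\sum q_i^4\le N\mu^2$, this gives
$$EX^4\le mN\mu^2+3m^2\mu^2\le6m^2\mu^2\le54(EX^2)^2 .$$
Hölder's inequality yields $(E|X|)^2\ge(EX^2)^3/EX^4\ge EX^2/54$. Finally,
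$$(E|X|)^2=4\bigl(E(-X)_+\bigr)^2\le4EX^2\,\Pr\{X<0\}.\qquad\square$$

Let $P(\mathbf a)$ be the error probability of the rule $\operatorname{sign}(\mathbf a,\mathbf y)$. The next lemma says that a rule with small error must give the chairman a large weight.

**Lemma 6.** *For every $\mathbf a\in\mathbb R^n$,*
$$(\alpha_0)_+\ge bk\Bigl(d-G(\mathbf a)-432\,d\,4^de^{-2\ell}\,\frac ZD\,P(\mathbf a)\Bigr).$$

**Proof.** For $\gamma,\sigma\in\{-1,1\}$ and $\boldsymbol\xi\in\{-1,1\}^d$, consider the class of session vertices with block values $\boldsymbol\xi$ and
$$c_0=\sigma,\qquad f_0=\gamma,\qquad f_1+\dots+f_N=1-\gamma k .$$
The class has $C_{k-1}$ or $C_{k+1}$ elements, hence at least $C$. On it $L=\ell$, so each element has probability $e^\ell/Z$. The mean of $(\mathbf a,\mathbf x)$ over the class is
$$\gamma\alpha_0+(1-\gamma k)\bar\alpha+2b(\mathbf V,\boldsymbol\xi)+\sigma\kappa, \tag{10}$$
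where $\kappa$ depends only on the weights of the control coordinates.

*Case 1: some mean (10) is negative.* Within that class, $(\mathbf a,\mathbf x)$ equals a constant plus $2\sum\alpha_i$, the sum being over the committee members with $f_i=1$. These members form a uniform subset of size $(N+1-\gamma k)/2$, which lies in $[N/3,2N/3]$. By Lemma 5, at least $1/216$ of the class has $(\mathbf a,\mathbf x)<0$. Using (7), we get
$$P(\mathbf a)\ge\frac{Ce^\ell}{216Z}=\frac{De^{2\ell}}{216\cdot4^dZ}.$$
Since $d-G(\mathbf a)\le2d$, the right side of the claimed inequality is nonpositive.

*Case 2: all means (10) are nonnegative.* Choosing $\boldsymbol\xi$ and $\sigma$ to minimize (10), we obtain
$$\alpha_0-(k-1)\bar\alpha\ge2b\|\mathbf V\|_1,\qquad-\alpha_0+(k+1)\bar\alpha\ge2b\|\mathbf V\|_1 .$$
Multiply these by $(k+1)/2$ and $(k-1)/2$ respectively, and add. By (9),
$$\alpha_0\ge2bk\|\mathbf V\|_1\ge bk\,(d-G(\mathbf a)).\qquad\square$$

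**Proof of Theorem 3.** Consider the recess vertices with $f_0=-1$. They are equiprobable, and by (7) their total probability is $D/Z$. This set is invariant under changing the signs of all coordinates outside the chairman's pair, so the mean of $(\mathbf a,\mathbf x)$ over it is $-\alpha_0$. Jensen's inequality gives, for every $\mathbf a$,
$$E\bigl(-(\mathbf a,\mathbf x)\bigr)_+\ge\frac DZ(\alpha_0)_+ .$$
Take expectations in (2) and sum over $t$. Since $\mathbf a_t$ is independent of $\mathbf x_t$ and $|\mathbf a_{T+1}|^2\ge0$,
$$nP_T\ge\frac{2D}Z\cdot\frac1T\sum_{t\le T}E\bigl(\alpha_0(\mathbf a_t)\bigr)_+-\frac{|\mathbf a_1|^2}T .$$
Now apply Lemma 6, noting that $EP(\mathbf a_t)=EI_t$, and move the term containing $P_T$ to the left. Letting $T\to\infty$ and using Lemma 4, we obtain
$$\bigl(n+864\,bdk\,4^de^{-2\ell}\bigr)\,\underline P\ \ge\ 2bd\,\Bigl(1-\sqrt{2/d}\Bigr)\frac{kD}Z .$$

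We have $2bd\sim n$, $k\le n$ and $4^d=n^{o(1)}$. By (8), the coefficient on the left is therefore $(1+o(1))n$. Together with Lemma 3, this gives
$$\underline P\ge(1-o(1))\frac{kD}Z\ge(1-o(1))\,k\,P_{\rm opt},$$
where the $o(1)$ terms do not depend on $\mathbf a_1$. Since $k\sim(2-\delta/2)n/\log_2n$, the required inequality holds for large $n$. Inverting the channels with $w_i<0$ makes every $p_i$ greater than $\frac12$. □

Since $\underline P\le\overline P\le H$, Theorems 1 and 3 give the exact asymptotics.

**Theorem 4.** *For any choice of initial vectors, the suprema of the three ratios*
$$\underline P/P_{\rm opt},\qquad\overline P/P_{\rm opt},\qquad H/P_{\rm opt}$$
*over all systems of $n$ channels are each asymptotically equal to $2n/\log_2n$ as $n\to\infty$.*

## 6. Conclusions

For independent symmetric channels, the small constant loss seen in the simulations of [2] has a general counterpart. When the reliabilities are bounded away from 1, the long-run average error of the classical perceptron is within a constant factor of the Bayes level, for any number of channels (Theorem 2). The accelerated perceptron can lose an exponential factor under the same restriction.

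Without that restriction, the worst-case factor is asymptotically $2n/\log_2n$ (Theorem 4). No choice of initial weights improves it. Neither does another constant correction step, since changing the step is equivalent to rescaling $\mathbf a_1$.

The extremal systems have almost faultless channels and a very small Bayes error, so they mark the limit of a general guarantee and should not be taken as typical. Theorem 2 shows that some channel must be almost faultless for the factor to be large. The exact growth of the best constant in that theorem as $M\to1$ remains open.
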